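# The Worst-Case Redundancy of Interpolated Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jevtić and Orlitsky computed the worst-case redundancy of additive smoothing and proposed the interpolated additive (IA) model, which they evaluated by experiment. We determine how far models of that form can be improved. We apply a model sequentially over a fixed vocabulary, compare it with Markov sources of the same order, and consider the limiting ratio of its worst-case redundancy to the minimax redundancy.

Suppose that the backoff weight takes one of $K$ preassigned values, and that the backoff distribution is bounded away from zero, as that of Kneser and Ney is. We prove that the ratio is at least $1+1/((3/2)^K-1)$, however the contexts are clustered and the observed words are smoothed. An IA model attains this bound, while the best Jelinek-Mercer model has ratio $1+2/K$. We also show that, up to terms that vanish for large vocabularies, backing off to ordinary frequencies forces a ratio of at least 3, absolute discounting with discount $D$ has ratio $3+2D$, and the ratio of Kneser-Ney smoothing lies between $1+1.19D$ and $1+1.5D$.

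*Key words:* Backoff, Kneser-Ney smoothing, minimax redundancy, Markov sources

## 1 Introduction

An interpolated language model makes three choices. It estimates the probabilities of the words already observed in a context, selects a backoff distribution that covers the other words, and assigns a weight to that distribution. The Jelinek-Mercer [3], absolute discounting [4] and Kneser-Ney [5] models differ in these choices, and they have been ranked mostly by experiment [2].

Jevtić and Orlitsky [1] suggested ranking smoothing methods by worst-case redundancy. They showed that the add-$\delta$ rule pays $\max(\delta,\frac12)\log n$ per parameter on a text of length $n$. This led them to the IA model, which applies an additive rule to the observed words and shares backoff weights within clusters of contexts. Combined with Kneser-Ney backoff, it was the best model in their tests. Their redundancy analysis, however, covers none of the interpolated models.

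Here we analyze these models and prove lower bounds for whole classes of them. Table 1 gives the ratio of each worst-case redundancy to the minimax redundancy.

| Model | Backoff distribution | Ratio | Theorem |
|---|---|---|---|
| Best of all models with $K$ clusters | bounded below | $1+\frac1{(3/2)^K-1}$ | 1, 2 |
| Best add-$\delta$ IA with $K$ clusters | bounded below | $\max(2\delta,1)+2\big/\sum_{i=0}^{K-1}(1+\delta)^i$ | 1, 3 |
| Best Jelinek-Mercer with $K$ clusters | bounded below | $1+2/K$ | 1, 3 |
| Any interpolated model | frequencies | at least $3$ | 4 |
| Absolute discounting | frequencies | $3+2D$ | 5 |
| Kneser-Ney, plain or modified | continuation counts | between $1+1.19D$ and $1+1.5D$ | 6 |

*Table 1. Redundancy ratios as $n\to\infty$. The first three rows hold for every vocabulary size $V\ge2$. The last three hold in the subsequent limit $V\to\infty$.*

The first two rows agree at $\delta=\frac12$. Hence, with a bounded backoff distribution and $K$ clusters, neither more additive constants nor a better clustering criterion can improve the leading term of the best IA model. Coming within one percent of the minimax redundancy takes 12 clusters with IA and 200 with Jelinek-Mercer.

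The minimax redundancy of Markov sources is known precisely [7], and the add-half rule [6] applied in each context attains its leading term without backoff. Escape probabilities for memoryless sources were studied by Åberg, Shtarkov and Smeets [8] and by Hutter [9], whose redundancy bounds allow the escape probability to vary freely with the counts. Falahatgar et al. bounded the expected loss of absolute discounting on *i.i.d.* samples [10] and established competitive properties of Kneser-Ney smoothing [11]. The idea that backoff should count contexts instead of occurrences is that of [5], and it appears in text compression as update exclusion [12]. To our knowledge, the ratios in Table 1 are new.

Section 2 defines the models. Section 3 treats clustered weights, Section 4 frequency backoff, and Section 5 discounting. Section 6 discusses what remains open.

## 2 Interpolated Language Models

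### 2.1 Redundancy

Fix a vocabulary $\mathcal A$ of $V\ge2$ words and a context length $r\ge1$. There are $S=V^r$ contexts, and a Markov source $\theta$ of order $r$ has $d=S(V-1)$ parameters. A text of length $n$ consists of $r$ words of history, which are not coded, followed by $n$ words emitted one per step.

A model $q$ predicts each word from the past, and $q(x)$ is the product of its predictions along the text $x$. With $\hat p(x)=\max_\theta P_\theta(x)$, its worst-case redundancy is

$$\hat R_n(q)=\max_{x}\ \log\frac{\hat p(x)}{q(x)},$$

where $x$ ranges over texts of length $n$ and logarithms are natural. The minimum over $q$ is $\frac d2\log n+O(1)$ [7]. We write $\underline\rho(q)$ and $\overline\rho(q)$ for the lower and upper limits of $\hat R_n(q)/(\frac d2\log n)$.

As in Shtarkov's argument [13], every set $\mathcal X$ of texts of length $n$ satisfies

$$\sum_{x\in\mathcal X}\hat p(x)\le e^{\hat R_n(q)}\sum_{x\in\mathcal X}q(x).\tag{1}$$

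Since $\sum_w\hat p(xw)\ge\hat p(x)$, a text can always be extended without lowering its redundancy. Shorter texts therefore also give lower bounds on $\hat R_n(q)$.

Unless stated otherwise, constants may depend on $V$, $r$ and the parameters $\delta,\beta,B,D_j$ defined below. They never depend on $n$, and they depend on $K$ only where $K$ is declared fixed.

### 2.2 Interpolation and Clusters

At a given step, let $u$ be the current context and $u'$ its last $r-1$ words. For a string $v$ of at most $r$ words, let $c(vw)$ count the earlier steps at which $w$ followed $v$. Put $c(v)=\sum_wc(vw)$, and let $N(v)$ be the number of words with $c(vw)>0$. The final values of $c(uw)$ and $c(u)$ are $T_{uw}$ and $T_u$.

An *interpolated model* predicts

$$q(w)=(1-\varepsilon)\,p(w)+\varepsilon\, b(w),$$

where the distribution $p$ is supported on the words with $c(uw)>0$, and $\varepsilon=1$ if $c(u)=0$. The distributions $p,b$ and the weight $\varepsilon\in[0,1]$ may depend on $n$ and on the entire past.

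The model has *$K$ clusters* if, whenever $c(u)>0$, its weight is one of $K$ preassigned numbers. These numbers may depend on $n$ or be trained on separate data, and the rule that selects among them is arbitrary. The *add-$\delta$ IA model*, for $\delta>-1$, uses

$$p(w)=\frac{c(uw)+\delta}{c(u)+\delta N(u)}\qquad\text{if }c(uw)>0.\tag{2}$$

The case $\delta=0$ is the Jelinek-Mercer model.

### 2.3 Discounting and Backoff Distributions

Fix discounts $0<D_j<j$ for $j=1,2,3$, and put $D(0)=0$ and $D(k)=D_{\min(k,3)}$ for $k\ge1$. Discounting a count vector $(k_w)$ toward a distribution $b$ gives

$$\frac{k_w-D(k_w)+\gamma\, b(w)}{\sum_yk_y},\qquad\gamma=\sum_yD(k_y),\tag{3}$$

or $b$ itself if all counts vanish.

*Absolute discounting* starts from the uniform distribution and applies (3) to the counts $c(vw)$ for successively longer suffixes $v$ of $u$, from the empty string to $u$. The *Kneser-Ney model* does the same, but at proper suffixes it uses the continuation counts $k(vw)=|\{x:c(xvw)>0\}|$. This includes the modified model of [2]. The discounts may differ between levels, and $D$ denotes the value of $D_3$ at the top level.

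A backoff distribution is *bounded* if always $b(w)\ge\beta$ for a constant $\beta>0$. The uniform distribution is bounded. So is the Kneser-Ney backoff, because continuation counts never exceed $V$.

We speak of *frequency backoff* if, for a constant $B$, always

$$b(w)\le B\,\frac{c(u'w)+1}{c(u')+1}.\tag{4}$$

This holds for additive rules in the shorter context, and for the backoff of absolute discounting with $B=6V$.

## 3 Backoff Clusters

Define

$$G_K(\delta)=\sum_{i=0}^{K-1}(1+\delta)^i,\qquad G_0(\delta)=0.$$

Roughly speaking, a context seen $t$ times cannot afford a weight much above $1/t$. The add-$\delta$ rule tolerates a weight as low as $t^{-(1+\delta)}$. One cluster can thus serve the counts from $t$ to $t^{1+\delta}$, which produces the geometric sum. We first make this precise, and then show that no rule does better than add-half.

### 3.1 An Additive Construction

Let $Q$ be the product of the probabilities (2) over the steps whose word has already been observed in its context. Let $t_{uw}$ be the value of $c(u)$ when $w$ first follows $u$.

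**Lemma 1** For every text, with sums over the contexts and pairs that occur,

$$\log\frac{\hat p}{Q}=\sum_u\Big[\big(\tfrac12-\delta\big)\Big(\sum_w\log T_{uw}-\log T_u\Big)+\sum_{w:\,t_{uw}\ge1}\big(\delta\log T_u-(1+\delta)\log t_{uw}\big)\Big]+O(1).$$

**Proof:** Both $\hat p$ and $Q$ factor over contexts, so we fix $u$ and omit it. The numerators in (2) multiply to $\prod_w\Gamma(T_w+\delta)/\Gamma(1+\delta)$. By Stirling's formula, the logarithm of this product is

$$\sum_w\big(T_w\log T_w-T_w+(\delta-\tfrac12)\log T_w\big)+O(1).$$

The denominators are $t+\delta N_t$ for $1\le t<T$, except for $t=t_w$, where $N_t=|\{w:t_w<t\}|\le\min(t,V)$. Since $\log(t+\delta N_t)=\log t+\delta N_t/t+O(t^{-2})$, their logarithms sum to

$$T\log T-T+(\delta-\tfrac12)\log T+\sum_{w:\,t_w\ge1}\Big(\delta\log\frac T{t_w}-\log t_w\Big)+O(1).$$

Combine these with $\log\hat p=\sum_wT_w\log T_w-T\log T$. $\square$

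**Theorem 1** Let $s_j=4^jn^{G_j(\delta)/G_K(\delta)}$ for $0\le j\le K$. Consider the add-$\delta$ IA model with any bounded backoff that uses the weight $2^{-j}/s_j$ when $s_{j-1}\le c(u)<s_j$. Then

$$\hat R_n(q)\le d\Big(\max(\delta,\tfrac12)+\frac1{G_K(\delta)}\Big)\log n+O(K).$$

For $\delta\ge\frac12$, the last term is $O(1)$ uniformly in $K$.

**Proof:** An observed word has probability at least $(1-\varepsilon)p(w)$, and a new word at least $\beta\varepsilon$. In each context, the weights used after the first visit are at most $\frac12$ and sum to at most $\sum_j2^{-j}\le1$. The factors $1-\varepsilon$ and $\beta$ therefore cost $O(1)$.

If $N$ distinct words follow $u$, then

$$-\log V\le\sum_w\log T_{uw}-\log T_u\le(N-1)\log T_u.$$

By Lemma 1, the redundancy is at most $O(1)$ plus the sum, over at most $d$ pairs with $t_{uw}\ge1$, of

$$\max(\delta,\tfrac12)\log n+\Big[\log\frac1\varepsilon-(1+\delta)\log t_{uw}\Big].$$

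Here $\varepsilon$ is the weight at the first occurrence of the pair. If $s_{j-1}\le t_{uw}<s_j$, the identity $G_j-(1+\delta)G_{j-1}=1$ bounds the bracket by

$$\frac{\log n}{G_K(\delta)}+\big(3j-2(1+\delta)(j-1)\big)\log2.$$

The coefficient of $\log 2$ is at most $3K$, and at most 3 when $\delta\ge\frac12$. $\square$

### 3.2 Arbitrary Rules for the Observed Words

A de Bruijn sequence [15] assigns to every context $u$ a word $\sigma(u)$ such that always emitting $\sigma(u)$ visits all $S$ contexts in a cycle. Call the emission of any other word a *deviation*. There are $d$ deviating pairs $(u,w)$. Cutting a text after each deviation shows that $m$ consecutive steps with at most $k$ deviations visit every context at least

$$m/S-k-1\tag{5}$$

times.

For $\tau\ge\tau_0=32VS$, let $\Theta_\tau$ consist of the sources that give every deviating pair a probability in $[1/\tau,2/\tau]$. The next lemma counts distinguishable sources, as in Rissanen's lower bounds [14], but near a corner of the parameter space.

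**Lemma 2** Uniformly in the initial context and in $m\ge\tau\ge\tau_0$,

$$\sum_{x\in\mathcal A^m}\max_{\theta\in\Theta_\tau}P_\theta(x)=\Omega\big((m/\tau)^{d/2}\big).$$

**Proof:** Under $\theta\in\Theta_\tau$, the expected number of deviations is at most $2Vm/\tau\le m/(16S)$. With probability at least $\frac34$ there are at most $m/(4S)$ of them, and then (5) gives $T_u\ge m/(2S)$ for all $u$.

For a deviating pair, $T_{uw}-\theta(w|u)T_u$ is a sum of martingale differences with total variance at most $2m/\tau$. By Chebyshev's inequality, with probability at least $\frac34$ all $d$ such sums have magnitude at most $\sqrt{8dm/\tau}$. Thus, with probability at least $\frac12$, all deviating pairs satisfy

$$\Big|\frac{T_{uw}}{T_u}-\theta(w|u)\Big|\le\Delta=2S\sqrt{\frac{8d}{m\tau}}.$$

These events are disjoint for distinct points of a grid of spacing $3\Delta$. The set $\Theta_\tau$ contains such a grid with at least $(3\Delta\tau)^{-d}$ points, and each point contributes at least $\frac12$ to the sum. $\square$

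**Lemma 3** Let $q$ be any model, and write $\hat R_n(q)=\frac d2\log n+E$. If $\tau_0\le\tau\le n/2$, every text $h$ of length at most $\tau$ with at most $d$ deviations satisfies

$$\log\frac1{q(h)}\le E+\frac{3d}2\log\tau+C_0,$$

where $C_0$ depends only on $V$ and $r$.

**Proof:** For $\theta\in\Theta_\tau$ we have $P_\theta(h)\ge\tau^{-d}(1-2V/\tau)^\tau\ge\tau^{-d}e^{-4V}$. Apply (1) to all extensions of $h$ to length $n$. Lemma 2 gives $e^{\hat R_n(q)}q(h)=\Omega\big(\tau^{-d}(n/\tau)^{d/2}\big)$. $\square$

We can now prove the main lower bound.

**Theorem 2** Let

$$X=\frac{\log n}{G_K(1/2)}=\frac{\log n}{2\big((3/2)^K-1\big)}.$$

Uniformly in $n$ and $K$, every interpolated model with $K$ clusters and bounded backoff satisfies

$$\hat R_n(q)\ge\frac d2\log n+dX-d\log(2+X)-O(1).$$

**Proof:** Assume that $E$ in Lemma 3 is finite, and put $F=\max(1,(E+C_0)/d)$. The minimax bound gives $E\ge-O(1)$, so $E\ge dF-O(1)$. It remains to bound $F$ from below.

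Let $\tau_1=\max(\tau_0,2S(d+V+2))$ and $A=4Sd/\beta$. For $\tau_1\le\tau\le n/2$, put

$$x=\log\tau,\qquad\eta=A(F+x)/\tau.$$

Generate a text $h$ of length $\lfloor\tau\rfloor$ as follows. If $c(u)>0$, the current weight is at most $\eta$, and some word has not yet followed $u$, emit such a word. Otherwise emit $\sigma(u)$. The text has at most $d$ deviations, so Lemma 3 gives

$$\log\frac1{q(h)}\le d\big(F+\tfrac32x\big).\tag{6}$$

Suppose that some context $u$ still has an unobserved word at the end. At all but at most $V$ of its visits, the weight exceeded $\eta$ and $\sigma(u)$ was emitted. By (5), there are at least $\tau/(2S)$ such visits. At each of them $q(\sigma(u))\le1-\beta\eta$. Hence

$$\log\frac1{q(h)}\ge\frac{\beta\eta\tau}{2S}=2d(F+x),$$

which contradicts (6).

All $d$ deviations therefore occur. Each emits a new word, whose probability is at most the current weight. If $\varepsilon$ is the largest of these $d$ weights, then $\varepsilon\le\eta$ and $q(h)\le\varepsilon^d$. So for every $x\in[\log\tau_1,\log(n/2)]$, one of the $K$ weights satisfies

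$$x-\log\big(A(F+x)\big)\le\log\frac1\varepsilon\le\tfrac32x+F.\tag{7}$$

Choose a constant $C_1>0$ with $C_1>\log(A(3+C_1))$, and define the increasing sequence

$$x_0=\log\tau_1,\qquad x_{j+1}=\tfrac32x_j+F+\log(F+x_j)+C_1.$$

Then $F+x_{j+1}\le(3+C_1)(F+x_j)$. Consequently, the left side of (7) at $x_{j+1}$ exceeds its right side at $x_j$. If $x_K\le\log(n/2)$, we would obtain $K+1$ distinct weights. Hence $x_K>\log(n/2)$.

The same growth bound gives $\log(F+x_j)\le\log F+O(j+1)$. Since $\sum_j(j+1)(2/3)^j$ converges,

$$x_K=(\tfrac32)^Kx_0+\sum_{j=0}^{K-1}(\tfrac32)^{K-1-j}\big(F+\log(F+x_j)+C_1\big)\le G_K(\tfrac12)\big(F+\log F+O(1)\big).$$

Thus $X\le F+\log F+O(1)$. Either $F\ge X$ or $\log F\le\log(2+X)$, and in both cases $F\ge X-\log(2+X)-O(1)$. $\square$

Theorem 1 with $\delta=\frac12$ gives the upper bound $\frac d2\log n+dX+O(1)$. For fixed $K$, the two theorems yield the first row of Table 1. They also determine how many clusters make the excess bounded.

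**Corollary 1** Interpolated models with bounded backoff and $K=K(n)$ clusters can stay within $O(1)$ of the minimax redundancy if and only if $K\ge\log_{3/2}\log n-O(1)$.

### 3.3 Adding a Given Constant

Theorem 1 is tight in its leading term for every $\delta$. In particular, no clustering rule lets the Jelinek-Mercer model match the geometric decay of the add-half model.

**Theorem 3** Fix $\delta>-1$ and $K$. Every add-$\delta$ IA model with $K$ clusters and bounded backoff satisfies

$$\hat R_n(q)\ge d\Big(\max(\delta,\tfrac12)+\frac1{G_K(\delta)}\Big)\log n-O(\log\log n).$$

**Proof:** Write $L=\log n$ and $\mu=\max(\delta,\frac12)$. We may assume that $n$ is large and that $\hat R_n(q)\le d(\mu+1)L$. The intervals $(1/(mL),\,L^2/m]$ for $m=n/L^{3i}$, $0\le i\le K$, are disjoint. Fix an $m$ whose interval contains none of the $K$ weights.

Let $L\le\tau\le n/L^{3K+1}$. Generate a text of length $n$ that emits $\sigma(u)$ except in the following two stages.

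1. At steps in $(\tau/2,\tau]$, if $\varepsilon\le L^2/\tau$ and some word has not followed $u$, emit such a word.
2. At steps in $(m/2,m]$, if $\varepsilon\le L^2/m$ and some $w\ne\sigma(u)$ has $c(uw)<m/L$, emit such a word.

A stage is *complete* if no eligible word remains in any context at its end. The second stage is carried out only if $\delta<\frac12$ and the first is complete.

By (5), the counts of deviating pairs are always negligible next to $c(u\sigma(u))$. Hence $p(\sigma(u))\ge1-\beta/2$ whenever $c(u)>0$. Since $b(\sigma(u))\le1-\beta$, at these steps

$$q(\sigma(u))\le p(\sigma(u))\,e^{-\beta\varepsilon/2}.$$

At a second-stage deviation with $c(uw)=k$, the choice of $m$ gives $\varepsilon\le1/(mL)$, while $p(w)=\Omega(k/m)$. Thus $q(w)/p(w)\le1+O(1/(kL))$, and the product of these ratios is $O(1)$. It follows that

$$\log\frac{\hat p}q\ge\log\frac{\hat p}Q+\frac\beta2\sum_{\text{non-deviations}}\varepsilon+\sum_{\text{first-stage deviations}}\log\frac1\varepsilon-O(1).\tag{8}$$

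Lemma 1 shows that $\log(\hat p/Q)\ge-O(L)$. Suppose that a stage ending at $\ell\in\{\tau,m\}$ is carried out and left incomplete in context $u$. The stage has $o(\ell)$ deviations, so by (5) it makes at least $\ell/(4S)$ non-deviating visits to $u$. All of them have $\varepsilon>L^2/\ell$. Then (8) gives a redundancy of $\Omega(L^2)$, contrary to our assumption.

Every stage carried out is therefore complete. For all $u$, both $T_u$ and $T_{u\sigma(u)}$ are $\Theta(n)$. Every deviating pair has $1\le t_{uw}\le\tau$, and its final count is 1 if $\delta\ge\frac12$ and at least $m/L$ otherwise. Lemma 1 now gives

$$\log(\hat p/Q)\ge d\big(\mu L-(1+\delta)\log\tau\big)-O(\log L).$$

Put $F=\max(0,\hat R_n(q)/d-\mu L)$. By (8), the largest weight used at a first-stage deviation satisfies, for a constant $C>0$,

$$\log\tau-2\log L\le\log\frac1\varepsilon\le(1+\delta)\log\tau+F+C\log L.$$

Let $x_0=\log L$ and $x_{j+1}=(1+\delta)x_j+F+(C+3)\log L$. All these numbers are at least $\log L$. If $x_0,\dots,x_K$ were all at most $L-(3K+1)\log L$, the choices $\tau=e^{x_j}$ would give $K+1$ strictly decreasing weights. Some $j\le K$ therefore has

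$$L-O(\log L)\le x_j\le G_K(\delta)F+O(\log L),$$

which proves the theorem. $\square$

## 4 Frequency Backoff

Frequency backoff can give a word probability of order $1/n$. The model may then pay $\log n$ for that word in every context where it is new. We show that no choice of weights or of the rule $p$ can recover this loss.

From now on, let $V\ge3$. Fix a word $z$, and put $\mathcal B=\mathcal A\setminus\{z\}$ and $W=V-1$. A *block* is a string of $r-1$ words of $\mathcal B$ followed by $z$. All texts constructed below have history $z^r$.

**Theorem 4** Every interpolated model with frequency backoff satisfies

$$\hat R_n(q)\ge\Big(W^{r+1}+\tfrac12W^r(W-1)-1\Big)\log n-O(1).$$

For fixed $r$, it follows that $\underline\rho(q)\ge3-o(1)$ as $V\to\infty$.

**Proof:** Let $m=\lfloor n/(4r)\rfloor$. Call a sequence of $m$ blocks *good* if each possible block occurs at least $m/(2W^{r-1})$ times. Fix a string $y$ over $\mathcal B$ that contains every element of $\mathcal B^{r+1}$. Let $\mathcal X$ consist of the texts of length $n$ formed by a good sequence, then $y$, then any string over $\mathcal B$.

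When $uw\in\mathcal B^{r+1}$ first occurs in $y$, the word $w$ is new in its context, $c(u'w)\le|y|$, and $c(u')=\Omega(n)$. By (4), its probability is $O(1/n)$. Hence

$$\sum_{x\in\mathcal X}q(x)=O\big(n^{-W^{r+1}}\big).$$

Consider sources that behave as follows in contexts containing $z$. If fewer than $r-1$ words follow the last $z$, they emit a uniform word of $\mathcal B$. Otherwise they emit $z$ with probability $1-1/n$, and a uniform word of $\mathcal B$ with probability $1/n$. On the contexts in $\mathcal B^r$, let the sources range over the set $\Theta_{\tau_0}$ defined for the vocabulary $\mathcal B$.

All these sources have the same law on sequences of $m$ blocks. By the law of large numbers, the good sequences have total probability at least $\frac12$ for large $n$. The string $y$ then has probability $\Omega(1/n)$. Applying Lemma 2 to the rest of the text gives

$$\sum_{x\in\mathcal X}\hat p(x)=\Omega\big(n^{W^r(W-1)/2-1}\big).$$

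The theorem follows from (1). $\square$

## 5 Discounting Models

Discounting models do not cluster their weights, and they require a separate calculation. Let $b_{uw}$ be the top-level backoff probability $b(w)$ at the first occurrence of $uw$. Let $g_{uw,i}\in[0,3V]$ be the top-level value of $\gamma b(w)$ in (3) at the step where $c(uw)$ rises from $i$ to $i+1$.

**Lemma 4** For both discounting models and every text, with sums over the pairs and contexts that occur,

$$\log\frac{\hat p}q=\sum_{uw}\Big[\log\frac1{b_{uw}}+\sum_{i=3}^{T_{uw}-1}\frac{\frac12+D-g_{uw,i}}i\Big]-\frac12\sum_u\log T_u+O(1).$$

**Proof:** The denominators in context $u$ multiply to $(T_u-1)!$. The numerator at the first occurrence of $uw$ is $\Theta(b_{uw})$, and at the next two it is $\Theta(1)$. For $i\ge3$, its logarithm is

$$\log(i-D+g_{uw,i})=\log i+\frac{g_{uw,i}-D}i+O(i^{-2}).$$

Now use $\log(T-1)!=T\log T-T-\frac12\log T+O(1)$ and $\log T=\sum_{i=3}^{T-1}1/i+O(1)$. $\square$

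In the rest of this section, constants in $O_r(\cdot)$ depend on $r$ only.

### 5.1 Absolute Discounting

**Theorem 5** Fix $r$ and the discounts. For absolute discounting, both $\underline\rho$ and $\overline\rho$ tend to $3+2D$ as $V\to\infty$.

**Proof:** Suppose that, when $uw$ first occurs, $w$ is new after exactly $\ell$ proper suffixes of $u$. Then (3) gives $b_{uw}=\Omega(n^{-1-\ell})$. Each string of at most $r$ words is new only once, so these numbers $\ell$ sum to at most $2V^r$. Since $g\ge0$, Lemma 4 gives

$$\hat R_n\le\big((\tfrac32+D)V^{r+1}+2V^r\big)\log n+O(1).$$

For the lower bound, repeat the concatenation of all $W^{r-1}$ blocks $m$ times. Then repeat a cyclic de Bruijn sequence of order $r+1$ over $\mathcal B$ another $m$ times. Choose $m=\Theta(n)$ so that the length is at most $n$.

For $uw\in\mathcal B^{r+1}$, we have $c(u')\ge m$ throughout the second part. At occurrence $i+1$ of the pair, $c(u'w)=O(i+1)$. Thus (4) gives $b_{uw}=O(1/n)$ and $g_{uw,i}=O(i/n)$. Each such pair contributes at least $(\frac32+D)\log n-O(1)$ to Lemma 4.

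Only $O_r(V^{r-1})$ other pairs occur, and each contributes at least $-3V\log n$. Hence

$$\hat R_n\ge\big((\tfrac32+D)W^{r+1}-O_r(V^r)\big)\log n-O(1).\qquad\square$$

Letting $D$ tend to zero shows that the constant 3 in Theorem 4 cannot be raised.

### 5.2 The Kneser-Ney Model

Group the strings $xvw$ of length $r+1$ by their middle part $v\in\mathcal A^{r-1}$. Each group is a $V\times V$ array with rows $x$ and columns $w$. For a cell, $g$ is roughly $D$ times the product of the numbers of observed cells in its row and in its column, divided by the number observed in the array. The redundancy therefore depends on the order in which the cells appear.

The following lemma rests on a classical olympiad problem about doubly marked cells. We include the standard solution.

**Lemma 5** Order the cells of a $V\times V$ array. If $\alpha_e$ and $\alpha'_e$ are the ranks of cell $e$ within its row and its column, then

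$$\sum_e\alpha_e\alpha'_e\ge\frac{V^2(V+1)^2}4.$$

**Proof:** In any ordered rectangular array, mark the last $a$ cells of each row and the last $a'$ cells of each column. We show by induction on $a+a'$ that at least $aa'$ cells are marked twice.

This is clear if $aa'=0$ or if no cell is marked exactly once. Otherwise take the latest cell marked exactly once, say for its row. The last $a'$ cells of its column come after it, so they are marked twice. Delete this column and apply the claim with $a-1$ and $a'$. This yields $(a-1)a'$ further cells, all marked twice in the original array.

Summing the claim over $1\le a,a'\le V$ counts each cell $\alpha_e\alpha'_e$ times. $\square$

**Theorem 6** Fix $r$ and the discounts, and let $\Lambda=\int_0^\infty\frac{e^{-t}}{1+t}\,dt=0.5963\ldots$ be the Gompertz constant. For the Kneser-Ney model, as $V\to\infty$,

$$1+2\Lambda D-o(1)\le\underline\rho\le\overline\rho\le1+\tfrac32D+o(1).$$

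**Proof:** The backoff is bounded, so the terms $\log(1/b_{uw})$ in Lemma 4 are $O(1)$.

*Upper bound.* Fix an array and an index $i\ge3$. Order the cells by the time at which their counts rise from $i$ to $i+1$, placing last those that never do.

When cell $e$ rises, at least $\alpha_e$ cells in its row have count at least 3, so $\gamma\ge D\alpha_e$. At least $\alpha'_e$ cells in its column have been observed, so $b(w)\ge(\alpha'_e-3)/V^2$. Therefore

$$\tfrac12+D-g_{e,i}\le\tfrac12+D-\frac{D\alpha_e(\alpha'_e-3)}{V^2}.$$

The right side is positive for every cell, so we may sum it over all cells. By Lemma 5 and $\sum_e\alpha_e=V^2(V+1)/2$, the sum is at most

$$(\tfrac12+D)V^2-\tfrac D4(V+1)(V-5).$$

Summing over the $V^{r-1}$ arrays, and over $i$ with weights $1/i$, gives

$$\hat R_n\le\big((\tfrac12+\tfrac34D)V^{r+1}+O_r(V^r)\big)\log n+O(1).$$

*Lower bound.* Identify $\mathcal B$ with $\{1,\dots,W\}$, and build a text in two parts.

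1. Concatenate the strings $yz^r$ over all $y\in\mathcal A^{r+1}$ that contain $z$. Repeat the result $m$ times.
2. For each $v\in\mathcal B^{r-1}$, go through the cells $(x,w)\in\mathcal B^2$ in nondecreasing order of the product $x\cdot w$. For each cell, repeat $xvwz^r$ exactly $m$ times.

Choose $m=\Theta(n)$ so that the length is at most $n$. Terms of Lemma 4 with $i\ge m$ contribute $O(1)$.

The pairs occurring in the first part are exactly those that contain $z$, and their counts reach $m$ there. After three repetitions, $\gamma$ and $b$ remain fixed in each context for the rest of this part. Then $\sum_w\gamma b(w)=\gamma=DN(u)$, so the numbers $\frac12+D-\gamma b(w)$ have a nonnegative sum over the words observed after $u$. The pairs containing $z$ thus contribute at least $-O(1)$ in total.

In the second part, every window of length $r+1$ other than the current $xvw$ contains $z$. Let $\nu$ be the position of $(x,w)$ in the chosen order. While this cell is being repeated, its row has $w+1$ observed cells, its column has $x+1$, and the array has at least $\nu$. All continuation counts at suffixes shorter than $v$ equal $V$, so the counts $k(v\,\cdot)$ are discounted toward the uniform distribution. By (3), for $i\ge3$,

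$$g_{xvw,i}\le D\,\frac{(w+1)(x+4)}\nu.$$

Since $\nu\ge x\cdot w$, the fraction is at most 10. If $V\to\infty$ with $x/V\to s>0$ and $w/V\to t>0$, then $\nu/V^2$ tends to $st\,(1+\log\frac1{st})$, the area of the part of the unit square below the hyperbola through $(s,t)$. By bounded convergence, the average of the fraction over the cells tends to

$$\int_0^1\!\!\int_0^1\frac{ds\,dt}{1+\log\frac1{st}}=\int_0^\infty\frac{ye^{-y}}{1+y}\,dy=1-\Lambda.$$

By Lemma 4, the coefficient of $\log n$ is at least $(\frac12+\Lambda D-o(1))W^{r+1}-\frac12V^r$. Dividing by $d/2$ completes the proof. $\square$

## 6 Discussion

Worst-case redundancy justifies each ingredient of the best model in [1]. Replacing frequencies by continuation counts avoids a factor of three for large vocabularies. Applying add-half to the observed words turns an excess of order $1/K$ into one of order $(2/3)^K$. With $K$ preassigned weights and a bounded backoff distribution, the leading term can be improved no further.

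The resulting ranking agrees with the experiments of [1, 2]. For example, with $D=\frac34$ and large $V$, absolute discounting has ratio about 4.5 and Kneser-Ney has ratio between 1.89 and 2.13. The add-half IA model already reaches 1.8 with two clusters.

The agreement has a limit. The additive constants trained in [1] were all negative, whereas by Theorem 3 a negative $\delta$ keeps the ratio above $1+2|\delta|$ for every fixed $K$. Redundancy over a fixed vocabulary therefore does not explain the sign of these constants. Our results concern long texts over such a vocabulary, and we make no claim about samples that are small compared with it.

Two questions remain open. One is the exact Kneser-Ney ratio, which Theorem 6 only brackets. The other is how much a model gains if its $K$ weights may be fitted to the very text being compressed.

## References

[1] N. Jevtić and A. Orlitsky. A universal compression perspective of smoothing. Manuscript, University of California, San Diego.

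[2] S. F. Chen and J. Goodman. An empirical study of smoothing techniques for language modeling. *Computer Speech and Language*, 13:359–394, 1999.

[3] F. Jelinek and R. L. Mercer. Interpolated estimation of Markov source parameters from sparse data. In *Proceedings of the Workshop on Pattern Recognition in Practice*, pages 381–397, 1980.

[4] H. Ney, U. Essen, and R. Kneser. On structuring probabilistic dependences in stochastic language modelling. *Computer Speech and Language*, 8:1–38, 1994.

[5] R. Kneser and H. Ney. Improved backing-off for m-gram language modeling. In *Proceedings of ICASSP*, volume 1, pages 181–184, 1995.

[6] R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.

[7] P. Jacquet and W. Szpankowski. Markov types and minimax redundancy for Markov sources. *IEEE Transactions on Information Theory*, 50(7):1393–1402, 2004.

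[8] J. Åberg, Y. M. Shtarkov, and B. J. M. Smeets. Multialphabet coding with separate alphabet description. In *Proceedings of Compression and Complexity of Sequences*, 1997.

[9] M. Hutter. Sparse adaptive Dirichlet-multinomial-like processes. In *Proceedings of COLT*, 2013. arXiv:1305.3671.

[10] M. Falahatgar, M. Ohannessian, A. Orlitsky, and V. Pichapati. The power of absolute discounting: All-dimensional distribution estimation. In *Advances in Neural Information Processing Systems*, pages 6660–6669, 2017.

[11] M. Falahatgar, M. Ohannessian, A. Orlitsky, and V. Pichapati. Towards competitive N-gram smoothing. In *Proceedings of AISTATS*, PMLR 108:4206–4215, 2020.

[12] A. Moffat. Implementing the PPM data compression scheme. *IEEE Transactions on Communications*, 38(11):1917–1921, 1990.

[13] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):175–186, 1987.

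[14] J. Rissanen. Complexity of strings in the class of Markov sources. *IEEE Transactions on Information Theory*, 32(4):526–532, 1986.

[15] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.
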